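# A Short Proof of the Error Bound for the Euclidean Preference Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A Euclidean model of low dimension can represent only some rankings of a set of alternatives. Thorburn, Polukarov and Ventre (2023) stated a lower bound on the expected number of adjacent swaps separating a random ranking from the nearest representable one. We give a short, self-contained proof of a stronger bound for $A$ alternatives in any dimension $d\le A-3$. Its only geometric ingredient is that the positions available to one alternative, when the order of the others is fixed, are consecutive. In the remaining dimension, $d=A-2$, we show that the published bound is false for every $A\ge4$ and that the sharp bound is $1/A$.

## 1 Introduction

Vector embeddings are often used to rank items by their distance from a point that stands for a user. When there are many more items than dimensions, some rankings cannot arise in this way, and it is natural to ask how badly they are approximated. We fix the locations of $A$ alternatives in $\mathbb R^d$ and consider three questions.

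1. How many preferences are representable?
2. How many lie within a few swaps of a representable preference?
3. How far is a random preference from being representable, on average?

Theorem 4 of Thorburn, Polukarov and Ventre [8] gives an answer to the third question. We reach it by answering the first two.

**Contributions.** We prove the inequality of [8] for every pair $(A,d)$ for which it is true, namely $d\le A-3$ and $(A,d)=(3,1)$. For the other pairs we give a counterexample and the sharp replacement. Our bound holds for every model, so the hypothesis in [8] on the size of the fitted profile can be dropped.

The proof needs no forbidden sub-profiles, no recursion on conditional probabilities and no comparison with a random model. One observation about convexity yields two counts, and an elementary inequality turns them into the bound. For six small pairs $(A,d)$, that inequality is checked by direct evaluation.

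**Related Work.** The argument in [8] builds on the circulant profiles of Bogomolnaia and Laslier [2]. We know of no other proof of the error bound, and we cannot reuse the original one, for two reasons.

- It assumes that placing the representable preferences at random minimizes the expected error. The example in Section 3.3 does better than random placement.
- It bounds the number of representable preferences using only the absence of circulant sub-profiles. For $d=1$ and $A=4$ the bound is 8, but there are sets of 9 preferences with no such sub-profile [5]. The bound itself is correct, and follows from Lemma 2 below.

The maximum number of representable preferences was determined by Good and Tideman [6]; see also Zaslavsky [9]. The recurrence in Lemma 2 is classical and appears for linear functions in Cover [3]. Bounding error by counting neighbourhoods is the sphere-covering method, applied to rankings by Farnoud, Schwartz and Bruck [4], among others. The step we have not seen before is the count of one-swap neighbours in Lemma 3. The set of rankings in our counterexample occurs in the classification of Kamiya, Takemura and Terao [7]. Arvanitakis, Chatziafratis and Luo [1] prove accuracy limits for embeddings in a different setting, where the data are triplet comparisons.

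**Outline.** Section 2 fixes notation and states the published bound. Section 3 takes the three questions in turn, and Section 4 discusses consequences.

## 2 Preliminaries

Let $1\le d\le A-2$ and $t=A-1$. A *preference* is a strict order of the $A$ alternatives. A *model* assigns them distinct locations $x^a\in\mathbb R^d$. A preference is *representable* if it lists the alternatives by increasing distance from some point $w$. Equivalently, it lists them by increasing value of the affine functions

$$f_a(w)=\|x^a\|^2-2\langle x^a,w\rangle .$$

We say that these functions *induce* the preference at $w$. Let $S(n,d)$ be the largest number of strict orders that $n$ affine functions on $\mathbb R^d$ can induce.

Let $R$ be the set of representable preferences, and $R_k$ the set of preferences within $k$ adjacent swaps of $R$. The *error* $m$ is the number of adjacent swaps needed to bring a uniformly random preference into $R$. Thus $\mathbf P(m\le k)=|R_k|/A!$.

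Write $r$ for the maximum of $|R|$ over all models. In [8], an estimate $\hat r$ of $r$ is defined by a recursion. It counts the permutations in which each $n\le A-d-1$ occupies one of the last $d+n$ positions. If we place $1,2,\dots,A-d-1$ in turn, each has $d+1$ choices, and the other $d+1$ entries are free. Hence

$$\hat r=d!\,(d+1)^{A-d},\qquad p:=\frac{\hat r}{A!}=\prod_{j=d+2}^{A}\frac{d+1}{j}.$$

**The published bound** ([8], Theorem 4). Suppose the model is an optimal fit to a profile with at least $r$ distinct preferences, and let $1\le K\le\binom A2$. The claim is that

$$\mathbf E[m]\ \ge\ \sum_{k=0}^K T_k,\qquad T_k=\frac{(A!-n_k)_{\hat r}}{(A!)_{\hat r}}\,\mathbf 1(\hat r<A!-n_k),\tag{1}$$

where $n_k=\min\{t^k,A!\}$ and $(\cdot)_{\hat r}$ is a falling factorial.

If $T_k\neq0$, then $n_k=t^k$ and $T_k=(A!-\hat r)_{n_k}/(A!)_{n_k}$, a product of $t^k$ factors that are each at most $1-p$. So for all $k$,

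$$T_k\le(1-p)^{t^k}.\tag{2}$$

## 3 Three Questions

### 3.1 How many preferences are representable?

All the geometry needed for the lower bound is in the following lemma.

**Lemma 1** (positions are consecutive). *Take affine functions on $\mathbb R^d$, one for each alternative. Fix an alternative $a$ and an order $\tau$ of the others. The positions at which $a$ can be inserted into $\tau$ to give an induced order are consecutive. If they include the positions just above and just below $b$, then $\{f_a=f_b\}$ is a hyperplane, and $\tau$ is induced at some point of it.*

*Proof.* Join points that realize two positions of $a$ by a segment. The other functions induce $\tau$ along the whole segment, since they do so on a convex set. By the intermediate value theorem, $f_a$ meets each value $f_b$ lying between the two positions, and also the average of any two successive such values. In the second claim, $f_a-f_b$ changes sign, so its zero set is a hyperplane. ∎

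**Lemma 2** (upper bound on induced orders). *Let $H(n,d)=d!\,(d+1)^{n-d}$. For $1\le d\le n-1$,*

$$\rho(n,d):=\frac{S(n,d)}{H(n,d)}\ \le\ \min\left\{1,\ \frac94\cdot\frac{d+1}{n+1}\right\}.$$

*Proof.* If $d=n-1$, then $H(n,d)=n!$ and the claim is trivial. If $d=1$, each pair of functions changes order at most once, so $S(n,1)\le1+\binom n2\le2^{n-1}$. This also gives $(n+1)\rho(n,1)\le(n^3+n+2)/2^n$. The last expression is largest at $n=4$, where it is less than $9/2$.

For $2\le d\le n-2$ we use induction on $n$. Fix an alternative $a$, and for an induced order $\sigma$ let $\tau$ be its restriction to the others. At most $S(n-1,d)$ orders $\sigma$ put $a$ in the lowest position available for their $\tau$. For any other $\sigma$, let $b$ be the alternative just below $a$. By Lemma 1, $\tau$ is induced on the hyperplane $\{f_a=f_b\}$. Since $(b,\tau)$ determines $\sigma$,

$$S(n,d)\le S(n-1,d)+(n-1)\,S(n-1,d-1).$$

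Divide by $H(n,d)$ and use Bernoulli's inequality $(1+1/d)^{n-d-1}\ge(n-1)/d$ to get

$$\rho(n,d)\le\frac{\rho(n-1,d)+d\,\rho(n-1,d-1)}{d+1}.$$

The right side is a weighted average, so $\rho(n,d)\le1$. The second bound follows from this unless $2(d+1)\le n+1$. In that case the induction hypothesis gives

$$\rho(n,d)\le\frac9{4n}\left(d+\frac1{d+1}\right)\le\frac94\cdot\frac{d+\frac12}{n}\le\frac94\cdot\frac{d+1}{n+1}.\qquad∎$$

In particular $r\le H(A,d)=\hat r$, so $\mathbf P(m>0)\ge1-p$.

### 3.2 How many are nearly representable?

The obvious estimate $|R_1|\le A|R|$ is too weak to give (1). Lemma 1 lets us replace $|R|$ by a count that involves one alternative fewer.

**Lemma 3** (upper bound on neighbourhoods). *We have $|R_1|\le A\,S(A-1,d)$, and $|R_{k+1}|\le t\,|R_k|$ for $k\ge1$.*

*Proof.* Consider the pairs $(a,\tau)$ in which $\tau$ is obtained by deleting $a$ from a member of $R$. There are at most $A\,S(A-1,d)$ of them. From each pair, build a preference by inserting $a$ into $\tau$ one step below its lowest representable position, or last if the last position is representable.

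Every $\pi\in R$ is built in this way, with $a$ its last alternative. Every $\pi\in R_1\setminus R$ comes from some $\sigma\in R$ by moving an alternative $a$ down one step. Since $\pi\notin R$, Lemma 1 shows that $a$ was in its lowest representable position in $\sigma$. So $\pi$ is built as well, which proves the first claim.

For $k\ge1$, every member of $R_k$ has at least one of its $t$ neighbours in $R_k$. It therefore has at most $t-1$ neighbours outside $R_k$, which proves the second claim. ∎

### 3.3 How large is the error on average?

**Theorem 1** (lower bound on expected error). *For every model of dimension $d\le A-3$,*

$$\mathbf E[m]\ \ge\ \sum_{k=0}^{\infty}(1-p)^{(A-1)^k}.$$

*In particular, (1) holds for every profile and every $K$.*

*Proof.* Let $y=\min\{\frac{A}{d+1},\frac94\}\,p$. Lemmas 2 and 3 give

$$\mathbf P(m\le1)\le\frac{S(A-1,d)}{(A-1)!}=\rho(A-1,d)\,\frac{Ap}{d+1}\le y,$$

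and hence $\mathbf P(m\le j+1)\le t^jy$ for all $j\ge0$. We have $\mathbf E[m]=\sum_{k\ge0}\mathbf P(m>k)$ and $\mathbf P(m>0)\ge1-p$. Writing $u_+=\max\{u,0\}$, it is therefore enough to show that

$$\sum_{j\ge0}(1-t^jy)_+\ \ge\ \sum_{j\ge0}(1-p)^{t^{j+1}}.\tag{3}$$

Suppose first that $A\ge7$, and put $z_j=At^jy$. The $j$th term on the left of (3) is $(1-z_j/A)_+$. The $j$th term on the right is at most $0.7^{z_j}$, because

$$pt^{j+1}\ge\frac{4t}{9A}\,z_j\ge\frac8{21}\,z_j\qquad\text{and}\qquad e^{-8/21}<0.7 .$$

Since $d\le A-3$,

$$y\le\prod_{j=d+2}^{A-1}\frac{d+1}j\le\frac{A-2}{A-1}<\frac tA ,$$

so $z_0<t$. If $\ell$ is the first index with $z_\ell\ge1$, it follows that $1\le z_\ell\le t$.

For $j<\ell$ we compare term by term. Here $z_j<1$, so convexity gives $0.7^{z_j}\le1-0.3z_j\le1-z_j/A$.

The single term $1-z_\ell/A$ covers all the remaining terms on the right, provided that the convex function

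$$g(z)=\frac zA+\sum_{i\ge0}0.7^{\,t^iz}$$

is at most 1 on $[1,t]$. We need only check the endpoints. Since $(10/7)^t\ge t+2$ for $t\ge6$,

$$\sum_{i\ge1}0.7^{\,t^i}\le\sum_{i\ge1}0.7^{\,ti}=\frac1{(10/7)^t-1}\le\frac1A .$$

Hence $g(1)\le0.7+2/A<1$ and $g(t)\le t/A+1/A=1$. This proves (3) for $A\ge7$.

For $A\le6$ there are six pairs $(A,d)$, and we evaluate both sides of (3). In each case, the terms on the right after the third add up to less than $10^{-9}$.

| $(A,d)$ | $(4,1)$ | $(5,1)$ | $(5,2)$ | $(6,1)$ | $(6,2)$ | $(6,3)$ |
|---|---|---|---|---|---|---|
| $p$ | $1/3$ | $2/15$ | $9/20$ | $2/45$ | $9/40$ | $8/15$ |
| $y$ | $2/3$ | $3/10$ | $3/4$ | $1/10$ | $9/20$ | $4/5$ |
| left side | $1/3$ | $0.70$ | $0.25$ | $1.40$ | $0.55$ | $0.20$ |
| right side is below | $0.33$ | $0.67$ | $0.10$ | $1.13$ | $0.29$ | $0.03$ |

So (3) holds in all cases, and (1) follows by (2). ∎

One dimension remains, and there the published bound has to be corrected.

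**Theorem 2** (sharp bound when $d=A-2$). *If $d=A-2$, then $\mathbf E[m]\ge1/A$ for every model. Equality holds for a model that fits a profile of $r$ distinct preferences exactly. Consequently, (1) is true for $A=3$, and false for every $A\ge4$ and every $K\ge1$.*

*Proof.* Here $1-p=1/A$, so the lower bound follows from Lemma 2.

For equality, place alternative $0$ at the origin. Place the other $d+1$ alternatives at the vertices of a regular simplex inscribed in the unit sphere. Then $f_0=0$, and as $w$ varies, $(f_1,\dots,f_{d+1})$ ranges over all vectors with sum $d+1$. These values cannot all be negative, so alternative $0$ is never last. Every other preference is representable: choose values in the required order around $f_0=0$, increase the largest until the sum is positive, and rescale.

Thus $|R|=A!-(A-1)!=\hat r$, and so $|R|=r$. The model fits the profile $R$ exactly, so it satisfies the hypotheses of (1). A preference with $0$ last becomes representable after one swap, and therefore $\mathbf E[m]=1/A$.

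Finally, $T_0=1/A$, while for $k\ge1$ we have $T_k>0$ exactly when $t^k<(A-1)!$. For $A=3$ this never happens, so (1) reads $\mathbf E[m]\ge1/3$. For $A\ge4$ we have $T_1>0$, so the model violates (1). ∎

The smallest counterexample is an equilateral triangle with its centre. Its expected error is $1/4$, whereas (1) asserts at least $1/4+5/506$.

## 4 Conclusions

The error bound of [8] holds, in a stronger form, whenever $d\le A-3$. When $d=A-2$, the best possible bound is its first term, $1/A$. Both lower bounds come from the fact that an alternative can occupy only consecutive positions relative to a fixed order of the others.

### 4.1 Implications

The numerical conclusions that [8] draws from (1) remain valid for $d\le A-3$, and they now apply however the model was fitted. That paper also asks for a bound that is easier to evaluate. Theorem 1 provides one, since $p$ has a closed form and the terms decay doubly exponentially. Our lower bounds use only that the scores $f_a$ are affine, so they also cover ranking by inner products.

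### 4.2 Future Work

Theorem 1 is unlikely to be tight, because the factor $t$ in Lemma 3 ignores the fact that disjoint swaps commute. We have shown that $\mathbf P(m\le k)\le S(A-k,d)/(A-k)!$ for $k=0$ and $k=1$. It would be interesting to know whether this holds for larger $k$, and to identify the models of least expected error when $d\le A-3$.
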